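# How Much of the Top? A Sharp Threshold for Postprocessing Word Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Word vectors improve when their mean and a few leading principal components are discarded. We explain this in a model of co-occurrence counts with Zipfian frequencies and exactly isotropic $d$-dimensional meanings. For SVD embeddings of log- or power-transformed counts, and for global minimizers of GloVe with suitable weight decay, the dominant directions are created by the estimation and encode frequency. Removing them recovers the true similarities, with a sharp threshold at $D^*=\pi^{-2}\log d\,\log\log d$ directions. Below the threshold, the correlation between learned and true similarity tends to zero, whichever directions are removed. Just above it, the all-but-the-top algorithm attains correlation tending to one. The constant $\pi^{-2}$ does not depend on the Zipf exponent, the scale of the counts, or which of these methods is used.

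## 1 Introduction

Mu and Viswanath (2018) found that published word vectors have a large mean and a few dominant directions. The variances of these directions fall off almost exponentially before a flat bulk, and their coefficients track word frequency. Deleting them improves the vectors on many tasks. Three questions remain. Where do the directions come from? Does deleting them recover the true geometry? How many should be deleted? We answer all three in a standard type of generative model.

**Observation.** If co-occurrence rates were known exactly, frequency would add a matrix of rank two to their logarithms. Algorithms only see counts, and under Zipf's law most counts are small. The expected logarithm of a Poisson count is a nonlinear function of the log-rate. Frequency then contributes an operator of infinite rank, which we show has $(2/\pi^2+o(1))L\log L$ singular values above $e^{-L}$.

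**Implication.** Meaning is spread over $d$ directions, each with variance of order $1/d$, so the frequency directions rise to the top. A random pair of words has similarity of order $d^{-1/2}$. Every frequency direction with larger variance must be removed, and there are about $D^*$ of them.

**Results.** We take the vocabulary size to infinity, and then $d$.

- The learned vectors have a nearly exponential spectrum of frequency directions followed by a flat bulk, although the latent vectors are isotropic.
- After $D\le D^*$ top directions are removed, learned and true similarities have correlation $d^{-(1-D/D^*)/2+o(1)}$. No other choice of $D$ directions has a better exponent.
- Above the threshold the correlation is $\sqrt{1-D/d}+o(1)$.

**Related Work.** Arora et al. (2016) derive a log-bilinear law for co-occurrences from isotropic word vectors. Mu and Viswanath reconcile it with their observations by putting dominant directions into the model. We keep the model isotropic and derive those directions. Bullinaria and Levy (2012) removed top components on empirical grounds, and Yokoi et al. (2024) motivate frequency-weighted whitening through exponential families. Valentini et al. (2023) found that frequency directions persist when the corpus is shuffled, which agrees with our explanation. A similar artifact of log-counts is known in genomics (Townes et al., 2019).

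On the mathematical side, Hashimoto et al. (2015) prove consistency of GloVe as the counts grow, a limit in which our effect disappears. Davison (2022) relates regularized network embeddings to nuclear-norm problems for kernels, and Karkada et al. (2026) derive embedding geometry from symmetry. We use both ideas. The closest spectral calculation is by Catanzaro et al. (2025). They study the kernel $1-e^{-\varepsilon xy}$ with Pareto weights in a sparse regime, and argue from the decay of the Gamma function that there are logarithmically many outliers. We know of no earlier recovery theorem or threshold for all-but-the-top.

## 2 Postprocessing

Fix $\alpha,\beta,\rho>0$. Words $i=1,\dots,n$ have i.i.d. latent variables $\omega_i=(a_i,x_i)$ with independent components.

- The *meaning* $x_i$ is uniform on the unit sphere of $\mathbb R^d$.
- The *frequency* $a_i\ge1$ has law $\nu(a>u)=u^{-1/\alpha}$, which is Zipf's law with exponent $\alpha$.

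Given these variables, the counts $X_{ij}=X_{ji}$, $i<j$, are independent Poisson variables with means
$$\lambda_{ij}=\rho\,a_ia_j\exp(\beta x_i^\top x_j),$$
and $X_{ii}=0$. We consider two kinds of representation.

**Spectral.** Let $f$ be nondecreasing on the nonnegative integers. Assume that for all large $x$ it equals either $\log(x+\kappa)$ or $(x+\kappa)^\gamma$, where $\kappa\ge0$ and $0<\gamma<\min(1,1/(2\alpha))$. Take the $d$ eigenpairs $(\theta_l,u_l)$ of $[f(X_{ij})]$ with largest $|\theta_l|$, and set $v_i=(|\theta_l|^{1/2}u_l(i))_{l\le d}$.

**GloVe** (Pennington et al., 2014). Let $w(x)=\min(1,(x/100)^{3/4})$. In any dimension $d'\ge2d$ not depending on $n$, take the word vectors $v_i$ of any global minimizer of
$$\frac1{2n^2}\sum_{X_{ij}>0}w(X_{ij})\big(v_i^\top\tilde v_j+b_i+\tilde b_j-\log X_{ij}\big)^2+\frac{\tau}{2nd}\sum_i\big(|v_i|^2+|\tilde v_i|^2+b_i^2+\tilde b_i^2\big).$$
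The constant $\tau$ must be *admissible*, as defined in Appendix C. We show there that for all $\alpha,\beta,\rho$ the admissible values include a nonempty open interval. Any given $\tau\in(0,\beta)$ is also admissible once $\rho$ is large enough.

For the logarithm and for GloVe, put $\gamma=0$.

### 2.1 Algorithm

All-but-the-top subtracts the mean $\mu$ of the $v_i$ and projects away from the top $D$ principal components. Call the result $\bar v_i$, and let $\hat v_i=\bar v_i/|\bar v_i|$. Let $r(D)$ be the Pearson correlation, over all pairs of words, between $\hat v_i^\top\hat v_j$ and $x_i^\top x_j$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the principal variances of the $v_i$.

The statements below hold almost surely for every limit point as $n\to\infty$. The error terms are deterministic and refer to $d\to\infty$. Constants $c,C>0$ do not depend on $d$.

**Theorem 2.1.** *Let $D^*=\pi^{-2}\log d\log\log d$ and fix $\epsilon\in(0,1)$. For each representation above, the following hold.*

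*(a) For some $k=O(D^*)$,*
$$\sigma_j=d^{-\min\{1,\ j/(2D^*)\}+o(1)}\quad(j\le d-k),\qquad \sigma_{k+1}=\dots=\sigma_{d-k}\asymp1/d.$$
*The coefficient of a word along any unit direction is a function of its frequency, plus a term of mean square $O(1/d)$. For spectral representations, $|\mu|^2$ is at least a constant fraction of the average of $|v_i|^2$.*

*(b) If $0\le D\le D^*$, then*
$$r(D)=d^{-\frac12(1-D/D^*)+o(1)}.$$
*The same upper bound holds if any other $D$ directions are nulled, with or without centering, even if they are chosen using the latent variables.*

*(c) If $(1+\epsilon)D^*\le D\le(1-\epsilon)d$, then*
$$r(D)=\sqrt{1-D/d}+o(1).$$

*(d) If $D\to\infty$ and $D=o(d)$, then the average of $|Q\hat v_i-x_i|^2$ tends to zero for some linear map $Q$ of norm at most one.*

**Discussion.** The rule of thumb $D=d/100$ is asymptotically safe, with correlation $\sqrt{0.99}$, but far fewer directions suffice. Part (d) says that a constant additive accuracy in the cosines needs only a constant $D$. The threshold governs the finer task of resolving the similarities of typical pairs.

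### 2.2 Postprocessing as a Separation of Frequency from Meaning

For $X\sim\mathrm{Poisson}(\lambda)$, define the *response function*
$$F(\lambda)=\mathbb Ef(X)\ \ \text{(spectral)},\qquad F(\lambda)=\frac{\mathbb E[w(X)\log X]}{W(\lambda)},\quad W(\lambda)=\mathbb Ew(X)\ \ \text{(GloVe)}.$$
Let $G(\lambda)=\lambda F'(\lambda)$. Write $\mathsf F,\mathsf G,\mathsf W$ for the kernels $F(\rho aa')$, $G(\rho aa')$, $W(\rho aa')$, and identify kernels with operators on $L^2(\nu)$. Singular values are denoted $s_j$. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$.

**Theorem 2.2.** *As $L\to\infty$, the operator $\mathsf F$ has $(2/\pi^2+o(1))L\log L$ singular values above $e^{-L}$. The same holds for $1_{\mathcal A}\mathsf F$, uniformly over sets with $\nu(\mathcal A^c)\le e^{-\sqrt L}$.*

In particular $\|\mathsf F\|_*<\infty$, and
$$s_j(\mathsf F)=d^{-j/(2D^*)+o(1)}\quad\text{uniformly for }j\le3D^*.\tag{1}$$

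**Proposition 2.3.** *Let $d$ be large. Almost surely, every sequence $n\to\infty$ has a subsequence along which the empirical law of $(\omega_i,v_i)$ converges to the law of some $(\omega,v(\omega))$, with convergence of the second moments of $v$. Up to a linear isometry,*
$$v=\Pi_0\psi,\qquad\psi(a,x)=(\phi(a),\,g(a)x)\in\mathbb R^k\oplus\mathbb R^d,$$
*where $k=O(D^*)$ and:*

1. *$\phi(a)^\top\phi(a')$ is the kernel of $|M_0|$, for a self-adjoint operator $M_0$ of rank $k$ with $\|M_0\|_*\le C$. The difference $M_0-\mathsf F$ is an operator of rank at most two plus one of norm at most $d^{-1+o(1)}$.*
2. *$g\ne0$ almost everywhere, $\mathbb Eg^2\le C$, and $\nu(g<c)\le C/d$.*
3. *$\Pi_0$ is an orthogonal projection of corank at most $k$, and $\mathbb E(u^\top\psi)^2\le C/d$ for unit vectors $u\in\ker\Pi_0$.*

These two results are proved in Appendices B and C.

## 3 Word Similarity

We now prove Theorem 2.1. Pass to a subsequence as in Proposition 2.3 along which the nulling projections also converge. The limiting processed vector is almost surely nonzero, since $g\neq0$ and fewer than $d$ directions of $\psi$ are removed. The empirical correlation therefore converges to the correlation for two independent words, whose variables we distinguish by a prime. Put $S=x^\top x'$.

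We identify a vector-valued function $y$ with the operator $u\mapsto u^\top y$ into $L^2$. Thus $\sigma_j=s_j(v-\mu)^2$.

**Step 1: the spectrum.** The function $v$ differs from $(\phi,0)$ by $O(d^{-1/2})$ in operator norm, and centering has rank one. Hence
$$s_{j+1}(\phi)-Cd^{-1/2}\le\sqrt{\sigma_j}\le s_j(\phi)+Cd^{-1/2},\qquad s_j(\phi)^2=s_j(M_0).\tag{2}$$
Every vector of $\operatorname{ran}\Pi_0\cap\mathbb R^d$ is an eigenvector of the covariance, with eigenvalue $\mathbb Eg^2/d\asymp1/d$. This subspace has dimension at least $d-k$ and codimension at most $k$ in $\operatorname{ran}\Pi_0$. Together with (1) and (2), this gives the spectrum in (a). The claim about coefficients follows from the form of $\psi$.

In the spectral case, Appendix C gives $M_0\to\mathsf F$ in norm. Also $\mathsf F1\ne0$, because $F$ is strictly increasing. So $|\mathbb E\phi|^2=\langle1,|M_0|1\rangle\ge c$, while $\mathbb E|v|^2\le C$. This proves (a).

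**Step 2: removing too few directions.** Null any $D\le D^*$ directions. Bessel's inequality and double centering give, respectively,
$$\operatorname{Cov}(\hat v^\top\hat v',S)=\|\mathbb E\hat vx^\top\|_2^2\le1/d,\qquad\operatorname{Var}(\hat v^\top\hat v')\ge\|\operatorname{Cov}\hat v\|_2^2.$$
Since $\operatorname{Var}S=1/d$, we obtain
$$r\le d^{-1/2}/\|\operatorname{Cov}\hat v\|.\tag{3}$$

We must show that normalizing the vectors does not hide the remaining frequency directions. Put $\Lambda=\exp((\log d)^{2/3})$ and $\mathcal A=\{a:|\phi(a)|^2+g(a)^2\le\Lambda^2\}$. Then $\nu(\mathcal A^c)\le C\Lambda^{-2}$. By Theorem 2.2, both $s_j(M_0)$ and $s_j(1_{\mathcal A}M_0)$ equal $d^{-j/(2D^*)+o(1)}$ for $j\le N=\lfloor3D^*/2\rfloor$.

We can write $M_0=\phi J\phi^*$ with $J$ orthogonal. Horn's product inequality gives
$$\prod_{j\le N}s_j(1_{\mathcal A}M_0)\le\prod_{j\le N}s_j(1_{\mathcal A}\phi)\,s_j(\phi).$$
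So the ratios $s_j(1_{\mathcal A}\phi)/s_j(\phi)$, each at most one, have product $d^{-o(N)}$. All but $o(N)$ of them are therefore $d^{-o(1)}$. By monotonicity of singular values,
$$s_{D+3}(1_{\mathcal A}\phi)^2\ge d^{-D/(2D^*)-o(1)}.$$

Postprocessing changes $v$ by rank at most $D+1$, and $|\bar v|\le2\Lambda$ on $\mathcal A$. Consequently
$$\|\operatorname{Cov}\hat v\|^{1/2}\ge s_2(\hat v)\ge\frac{s_2(1_{\mathcal A}\bar v)}{2\Lambda}\ge\frac{s_{D+3}(1_{\mathcal A}\phi)-Cd^{-1/2}}{2\Lambda}.$$
With (3), this proves the upper bound in (b).

**Step 3: the processed vectors.** Now run all-but-the-top with $D\le(1-\epsilon)d$. Then $\bar v=\Pi(\psi-\mathbb E\psi)$ for an orthogonal projection $\Pi$. Let $P$ project onto $\mathcal E=\operatorname{ran}\Pi\cap\mathbb R^d$, which has dimension $d_1=d-D+O(k)$. We have an orthogonal decomposition
$$\bar v=\zeta+g(a)Px.$$
Here $\zeta$ lies in a fixed subspace of dimension at most $k$ and depends only on $(a,x-Px)$. In particular, $\mathbb E|\zeta|^2\le\sum_{j=D+1}^{D+k}\sigma_j$.

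The vector $e=Px/|Px|$ is uniform on the sphere of $\mathcal E$ and independent of $(a,x-Px)$. Write $\hat v=\hat\zeta+qe$, so that $|\hat\zeta|^2=1-q^2$.

By Proposition 2.3 and Chebyshev's inequality, $g\ge c$ and $|Px|^2\ge\epsilon/2$ outside an event of probability $O(1/d)$. When both hold, $1-q\le C|\zeta|^2$. Therefore
$$\delta:=\mathbb E(1-q)\le C\sum_{j=D+1}^{D+k}\sigma_j+\frac Cd.\tag{4}$$
Since $\mathbb E|\hat\zeta|^2\le2\delta$ and $\mathbb E(1-qq')^2\le4\delta$, independence gives
$$\mathbb E\big(\hat v^\top\hat v'-e^\top e'\big)^2\le8\delta^2+8\delta/d_1.\tag{5}$$

**Step 4: the remaining claims.** In case (c), Step 1 and (4) give $\delta\le d^{-(1+\epsilon)/2+o(1)}$, so (5) is $o(1/d)$. The variable $e^\top e'$ has variance $1/d_1$. Its covariance with $S$ is $(\mathbb E|Px|)^2/d_1=(1+o(1))/d$. Thus $r=\sqrt{d_1/d}+o(1)$.

In case (b), $\delta\le d^{-D/(2D^*)+o(1)}$, so (5) gives $\operatorname{Var}(\hat v^\top\hat v')\le d^{-D/D^*+o(1)}$. Since $\mathbb E|\zeta|^2\le C$, the variable $q|Px|$ exceeds a positive constant with probability at least $1/3$. It is negative with probability $O(1/d)$. Hence
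$$\|\mathbb E\hat vx^\top\|_2^2\ge(\mathbb E\,q|Px|)^2/d_1\ge c/d,$$
which gives the lower bound in (b).

In case (d), equations (2) and (4) and the summability of $s_j(\mathsf F)$ give $\delta\to0$. Then $\mathbb E|\hat v-e|^2=2\delta\to0$ and $\mathbb E|e-x|^2=2-2\mathbb E|Px|\to0$. Take $Q=P$. ∎

## 4 Conclusion

In this model, the dominant directions of word representations come from transforming small counts. Removing the top components recovers the latent geometry, using asymptotically the fewest directions possible.

The theorem has limits. We give no rate in $n$, and $\log\log d$ grows too slowly for $D^*$ to be a numerical prescription at $d=300$. The GloVe result concerns global minimizers with admissible weight decay. We do not treat word2vec, whose loss is linear in the counts.

# Appendix

## A The Response Function

**Lemma A.1.** *The function $F$ is real analytic on $(0,\infty)$ and has the following properties.*

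*(i) For $\lambda$ bounded away from zero, $G\asymp\lambda^\gamma$ and $\lambda G'=O(\lambda^\gamma)$. For GloVe, also $W\asymp1$, both $\lambda W'$ and $\lambda^2W''$ are bounded, and $W,G\to1$ at infinity.*

*(ii) For each integer $J\ge2$, some linear combination of $1$, $\log\lambda$ and $\lambda^{\gamma-j}$ $(0\le j<J)$ is within $C(2/3)^J$ of $F$ on $[4J,\infty)$.*

*(iii) For some $R_0$, $F$ is analytic on $U=\{|\lambda|\ge R_0,\ \operatorname{Im}\lambda\ge0,\ \operatorname{Re}\lambda\ge|\lambda|^{1/2}\}$, and there*
$$F=B+e^{-\lambda}A,\qquad|\lambda|^{-C}\le|A(\lambda)|\le|\lambda|^C.$$
*The function $B$ is entire and is $O(1+|\lambda|)$ for $0\le\arg\lambda\le2$.*

**Proof.** Steps 1–3 treat the spectral case.

**Step 1: an integral formula.** For $x\ge1$, both $\log(x+\kappa)$ and $(x+\kappa)^\gamma$ equal a constant plus
$$c_\gamma\int_0^\infty(e^{-t}-e^{-tx})\,t^{-1-\gamma}e^{-\kappa t}\,dt,$$
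where $c_0=1$ and $c_\gamma=\gamma/\Gamma(1-\gamma)$ for $\gamma>0$. Changing finitely many values of $f$ adds $e^{-\lambda}$ times a polynomial to $F$. Take expectations and substitute $u=1-e^{-t}$. For a polynomial $P$ we get
$$F(\lambda)=\text{const}+e^{-\lambda}P(\lambda)+\int_0^1\big(1-u+ue^{-\lambda}-e^{-\lambda u}\big)m(u)\,du,\tag{6}$$
where $m(u)=c_\gamma(1-u)^{\kappa-1}(-\log(1-u))^{-1-\gamma}$.

Since $m(u)\sim c_\gamma u^{-1-\gamma}$ at zero, differentiating gives $F'\sim c_\gamma\Gamma(1-\gamma)\lambda^{\gamma-1}$ and $F''=O(\lambda^{\gamma-2})$. Also $F'=\mathbb E[f(X+1)-f(X)]>0$. This proves (i).

**Step 2: the expansion.** By (6),
$$F(\lambda)=\text{const}+\int_0^{1/2}(1-e^{-\lambda u})m(u)\,du+O(e^{-\lambda/3}).$$
The function $u^{1+\gamma}m(u)$ is analytic in the unit disc, so its Taylor coefficients are $O((4/3)^j)$. Keeping $J$ terms costs $O((2/3)^J)$.

Each integral $\int_0^{1/2}(1-e^{-\lambda u})u^{j-1-\gamma}du$ is a constant, plus a multiple of $\lambda^{\gamma-j}$ (of $\log\lambda$ if $j=\gamma=0$), plus $\int_{1/2}^\infty e^{-\lambda u}u^{j-1-\gamma}du$. This is checked by differentiating in $\lambda$. The last term is $O(e^{-\lambda/3})$ uniformly for $j<J\le\lambda/4$, which proves (ii).

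**Step 3: complex rates.** The function $m$ continues analytically to the lower half-plane. Deform the path in (6) to the segments $[0,2-i]$ and $[2-i,1]$. Collecting terms gives $F=B+e^{-\lambda}A$ with
$$B=\text{const}+\int_0^{2-i}(1-u-e^{-\lambda u})m(u)\,du,\qquad A=P_1(\lambda)+\int_0^{1-i}(e^{-\lambda u}-1)m(1+u)\,du,$$
where $P_1$ is a polynomial. In the first integral, $\operatorname{Re}(\lambda u)\ge0$ when $0\le\arg\lambda\le2$, because $2<\pi/2+\arctan\frac12$. This gives the bound on $B$.

In the second integral, $|\arg(\lambda u)|\le\pi/4$ for $\lambda\in U$, and
$$|\log(-u)|^{-1-\gamma}\le C(1+|\lambda u|)(\log|\lambda|)^{-1-\gamma}.$$
There are two cases.

- If $\kappa>0$, rescale $u$ by $|\lambda|$ and use dominated convergence. The integral is a constant plus a term of modulus $\asymp|\lambda|^{-\kappa}(\log|\lambda|)^{-1-\gamma}$.
- If $\kappa=0$, replace $e^{-\lambda u}$ by $1_{|\lambda u|\le1}$, at a cost of $O((\log|\lambda|)^{-1-\gamma})$, and substitute $t=-\log(-u)$. The integral is a constant plus a term of modulus $\asymp(\log|\lambda|)^{-\gamma}$ for $\gamma>0$, or $\asymp\log\log|\lambda|$ for $\gamma=0$.

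None of these terms has the order of a nonzero polynomial. So there is no cancellation with the polynomial part, and (iii) follows.

**Step 4: GloVe.** Let $F_0=B_0+e^{-\lambda}A_0$ be the response of $f(x)=\log\max(x,1)$. For this $f$ we have $P=0$ in (6), so $A_0=O(\log\log|\lambda|)$. Since $m(u)=1/u+O(1)$ near zero, $F_0=\log|\lambda|+O(1)$ on $U$.

Because $w(x)=1$ for $x\ge100$, we have $W=1-e^{-\lambda}P_2$ and $WF=F_0-e^{-\lambda}P_3$, where $P_2,P_3$ are polynomials of degree 99. Hence
$$F=F_0+e^{-\lambda}(P_2F_0-P_3)/W.$$
On $U$ we have $W\to1$, so (iii) holds with $B=B_0$ and $|A|\asymp|\lambda|^{99}\log|\lambda|$.

On the real axis, $F-F_0$, $1-W$ and their first two derivatives are $O(e^{-\lambda/2})$. Finally, $G$ is the covariance of $X$ and $\log X$ under the Poisson law reweighted by $w$, so $G>0$. This gives (i) and (ii). ∎

## B Proof of Theorem 2.2

We count degrees of freedom in time and frequency, in the spirit of Landau and Pollak (1962).

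Let $\ell=\log L$ and fix $\eta\in(0,1/20)$. Put $y=\log a+y_0$, where $y_0=\frac12\log\rho$. The kernel becomes $F(e^{y+y'})$. The density of $y$ is bounded, and is at least $L^{-C}$ on $[y_0,3\ell]$.

Call a quantity *negligible* if it is $O(e^{-KL})$ for every $K$. With $q=L/\ell$, define the *window* of an interval $I$ to be the entire function
$$\chi(t)=\sqrt{q/\pi}\int_Ie^{-q(t-s)^2}ds.$$
For $|\operatorname{Im}t|\le2$ we have $|\chi(t)|\le e^{4q}=e^{o(L)}$. In this strip, $\chi(t)-1_I(\operatorname{Re}t)$ is negligible whenever $\operatorname{Re}t$ is at least $\eta\ell/2$ from the endpoints of $I$.

**Step 1: the upper bound.** We approximate the kernel on three regions.

*Region $\max(y,y')>(1+\eta)\ell$.* This is a union of two rectangles. Lemma A.1(ii) with $J=\lceil5L\rceil$ gives rank $O(L)$ and error $O(e^{-2L})$.

*Region $y\le3\eta\ell$, $y'\le(1+\eta)\ell$.* By Lemma A.1 and reflection, $F(e^t)$ is analytic and $O(e^{C\operatorname{Re}t})$ in a neighborhood of fixed width of $[2y_0,\infty)$. Use Taylor polynomials in $y$ of degree $O(L)$ on intervals of fixed length. This gives error $e^{-2L}$ and rank $O(\eta L\ell)$, with a constant independent of $\eta$.

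*Region $3\eta\ell<y\le(1+\eta)\ell$, $y'\le(1+\eta)\ell$.* Let $\chi$ be the window of $[2\eta\ell,(1+2\eta)\ell]$. Expand $y\mapsto F(e^{y+y'})\chi(y)$ in a Fourier series on $[\eta\ell,(1+3\eta)\ell]$. Shift the path of integration to $\operatorname{Im}y=\pm\theta$, where $\theta=\pi/2-\eta$. The coefficient at frequency $\xi$ is then at most $e^{o(L)-\theta|\xi|}$, plus a negligible multiple of $1/(1+|\xi|)$ from the vertical sides. Keeping $|\xi|\le(1+\eta)L/\theta$ gives $L^2$ error $o(e^{-L})$ and rank at most $1+(1+\eta)(1+2\eta)L\ell/(\pi\theta)$.

Altogether, $\mathsf F$ is within $e^{-L}$ of an operator of rank $(2/\pi^2+O(\eta))L\ell$. The same then holds for $1_{\mathcal A}\mathsf F$.

**Step 2: a Fourier estimate.** Put $h=\eta^2L/\ell$. Let $\chi_1,\chi_2,\chi_3$ be the windows of
$$[2\eta\ell,(1-2\eta)\ell],\qquad[(1-2\eta)\ell,2\ell],\qquad[2\ell,5\ell].$$
Define $k_j(t)=1_{[\eta\ell,6\ell]}(t)\,e^{ht}F(e^t)\chi_j(t)$ and $\hat k_j(\xi)=\int k_j(t)e^{i\xi t}dt$. We claim that, uniformly for $\eta L\le|\xi|\le L$,
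$$|\hat k_2(\xi)|\ge e^{-\pi|\xi|/2},\qquad|\hat k_1(\xi)|+|\hat k_3(\xi)|=o(|\hat k_2(\xi)|).\tag{7}$$

Since $k_j$ is real, assume $\xi>0$. Let $z=h+i\xi$ and $\theta=\arg z$. Stirling's formula gives $|\Gamma(z)|\asymp|z|^{h-1/2}e^{-h-\theta\xi}$. Hence
$$|A(z)\Gamma(z)|\ge e^{-\pi\xi/2+\eta^2L-o(L)}.$$

Split $F=B+e^{-\lambda}A$. In both contour shifts below, the windows make the vertical sides negligible.

For the term $B$, shift to $\operatorname{Im}t=2$. Its contribution is at most $e^{-2\xi+6\eta^2L+o(L)}\le e^{-\pi\xi/2}$.

For the other term, shift to $\operatorname{Im}t=\theta$. Here $e^t$ stays in $U$, because $\cos\theta\ge\eta^2/(2\ell)$ and $|e^t|\ge L^\eta$. Write $e^t=uz$ with $u>0$. We are then integrating $A(uz)\chi_j(t)$ against the complex measure $(uz)^ze^{-uz}du/u$, whose total mass on $(0,\infty)$ is $\Gamma(z)$. Its modulus is
$$|z|^he^{-\theta\xi}\,u^{h-1}e^{-hu}\,du.$$
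This is a multiple, at most $L|\Gamma(z)|$, of the Gamma law with shape and rate $h$. The tail of that law beyond $u$, on either side of $1$, is at most $(ue^{1-u})^h$. Consider three ranges.

- Outside $[L^{-\eta},L^{1/2}]$ the Gamma probability is at most $e^{-\eta^3L+o(L)}$, while $|A\chi_j|\le e^{o(L)}$ on the contour.
- Inside that interval, $(\chi_1,\chi_2,\chi_3)=(0,1,0)$ up to negligible errors, and $|A|\le L^C$. The part with $|u-1|>L^{-1/3}$ has probability at most $e^{-cL^{1/3}/\ell}$.
- For $|u-1|\le L^{-1/3}$ we have $A(uz)=A(z)(1+O(L^{-1/3}\ell^2))$. Indeed, $\log|A|$ is harmonic and $O(\ell)$ on the disc $|\lambda-z|\le h/2$. So $A'/A=O(\ell/h)$ on the disc of half that radius.

The exact multiple above is $|z|^he^{-\theta\xi}\Gamma(h)h^{-h}\asymp(|z|/h)^{1/2}|\Gamma(z)|=O(\sqrt\ell)\,|\Gamma(z)|$. Since $|A(z)|\ge L^{-C}$, all three errors are $o(|A(z)\Gamma(z)|)$. Thus $\hat k_2=(1+o(1))A(z)\Gamma(z)$, and $\hat k_1,\hat k_3$ are of smaller order. This proves (7).

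**Step 3: test functions.** Let $Y=[3\eta\ell,(1-3\eta)\ell]$ and $\Xi=2(1-\eta)L/\pi$. Let $\chi_0$ be the window of $[4\eta\ell,(1-4\eta)\ell]$. Consider the functions $\varphi=1_Y\chi_0p$, where $p$ is a trigonometric polynomial of period $(1-10\eta)\ell$ with frequencies in
$$2\eta L\le|\xi|\le\Xi-\eta L.$$
They form a space of dimension $(2/\pi^2-O(\eta))L\ell$.

Normalize $\|\varphi\|_{L^2(\mathbb R)}=1$. Orthogonality on $[5\eta\ell,(1-5\eta)\ell]$ bounds the coefficients of $p$. Since $|\hat\chi_0(\xi)|\le\ell e^{-\xi^2/(4q)}$, the function $\hat\varphi$ has negligible $L^2$ norm outside $\eta L\le|\xi|\le\Xi$.

Let $T_j\varphi(y)=\int k_j(y+y')\varphi(y')dy'$ and $T=T_1+T_2+T_3$. These operators have norm $e^{O(L)}$ on $L^2(\mathbb R)$. Plancherel's theorem and (7) give
$$\|T\varphi\|\ge\tfrac12e^{-(1-\eta)L},\qquad\|T_1\varphi\|+\|T_3\varphi\|=o(\|T\varphi\|).$$

**Step 4: the lower bound.** Up to negligible errors, $T\varphi$ equals $T_1\varphi$ for $y<y_0$ and $T_3\varphi$ for $y>3\ell$. So all but a fraction $o(1)$ of its squared norm lies on $[y_0,3\ell]$.

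Up to a negligible error, $T\varphi$ is also band-limited to $|\xi|\le L$. Such a function has squared supremum at most $L$ times its squared norm. The part of $[y_0,3\ell]$ corresponding to $\mathcal A^c$ has length at most $L^Ce^{-\sqrt L}$, so it carries a fraction $o(1)$ as well.

On $[y_0,3\ell]\times Y$, the kernel of $T$ is $e^{hy}F(e^{y+y'})e^{hy'}$ up to a negligible error. Removing the exponential factors and restoring the densities costs a factor at most $L^Ce^{4\eta^2L}$. Since $4\eta^2<\eta$, the min–max principle gives at least $(2/\pi^2-O(\eta))L\ell$ singular values of $1_{\mathcal A}\mathsf F$ above $e^{-L}$. Let $\eta\to0$. ∎

## C Proof of Proposition 2.3

We use three standard facts.

**(F1)** By the Funk–Hecke formula, a kernel $K(a,a',S)$ acts as $\bigoplus_jK_j\otimes I$ on $\bigoplus_jL^2(\nu)\otimes\mathcal H_j$, where $\mathcal H_j$ is the space of spherical harmonics of degree $j$. Here $K_0=\mathbb E_SK$ and $K_1=\mathbb E_S[SK]$. For $j\ge2$ we have $\dim\mathcal H_j\ge d^2/4$. So if $K$ is within $O(1/d)$ in $\|\cdot\|_2$ of a kernel affine in $S$, then $\|K_j\|=O(d^{-2})$ for all $j\ge2$.

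**(F2)** Averages over pairs of an integrable function of $(\omega_i,\omega_j,X_{ij})$ converge almost surely to its mean (Eagleson and Weber, 1978).

**(F3)** If $h(X_{12})$ is square integrable, the matrix with off-diagonal entries $h(X_{ij})-\mathbb E[h(X_{ij})\mid\omega_i,\omega_j]$ has norm $o(n)$ almost surely. For bounded $h$, use Hoeffding's inequality and a net. In general, truncate $h$ and bound the remainder in Frobenius norm by (F2).

Below, $O_2(\cdot)$ denotes a bound in $\|\cdot\|_2$.

### C.1 Spectral representations

Let $K=F(\rho aa'e^{\beta S})$. By Lemma A.1(i), $K=\mathsf F+\beta\mathsf GS+O((aa')^\gamma S^2)$. Since $\mathbb Ea^{2\gamma}<\infty$, (F1) gives
$$K_0=\mathsf F+O_2(1/d),\qquad dK_1=\beta\mathsf G+O_2(d^{-1/2}),\qquad\|K_j\|=O(d^{-2})\quad(j\ge2).$$

The kernel $\mathsf G$ is positive. So is $K_1$, because $F$ is strictly increasing and $S$ is symmetric. By Jentzsch's theorem, each has a simple, strictly dominant eigenvalue with a positive unit eigenfunction. Call these eigenfunctions $p$ and $p_d$. Since $\mathsf G\ge c$, the function $p$ is bounded below, and the spectral gap gives $\|p_d-p\|=O(d^{-1/2})$.

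Let $\theta=\|K_1\|\asymp1/d$ and $g=\sqrt{d\theta}\,p_d$. Chebyshev's inequality gives property 2.

Let $M_0$ be the part of $K_0$ with eigenvalues of modulus at least $\theta$. The difference $K_0-\mathsf F$ has $O(1)$ singular values above $\theta/3$. So Theorem 2.2 gives $k=\operatorname{rank}M_0=O(D^*)$. Also $\|M_0-\mathsf F\|=O(1/d)$, which gives property 1.

The eigenvalues of $K$ of modulus at least $\theta$ therefore produce exactly the coordinates $\psi$. Keeping the top $d$ of these $d+k$ eigenvalues discards $k$ of modulus $\theta$. This defines $\Pi_0$ and gives property 3.

We pass to finite $n$ as in Koltchinskii and Giné (2000). Let $K^{(J)}$ be the first $J$ terms of the eigenexpansion of $K$. By (F2) and (F3), the matrices $n^{-1}[f(X_{ij})]$ and $n^{-1}[K^{(J)}(\omega_i,\omega_j)]$ differ in norm by at most $\|K-K^{(J)}\|_2+o(1)$. The sampled eigenfunctions are asymptotically orthonormal. Let $J\to\infty$ and apply the Weyl and Davis–Kahan inequalities. Along a subsequence, the top $d$ eigenpairs converge to a choice of top $d$ eigenpairs of $K$, with eigenvectors converging in mean square. ∎

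### C.2 GloVe

Products of kernels are pointwise in this subsection. Consider the population objective
$$\mathcal J=\tfrac12\mathbb E\Big[W(\lambda)\big(M(\omega,\omega')+b(\omega)+\tilde b(\omega')-F(\lambda)\big)^2\Big]+\frac\tau d\Big(\|M\|_*+\tfrac12\|b\|^2+\tfrac12\|\tilde b\|^2\Big).$$
It is strictly convex, coercive and lower semicontinuous, so it has a unique minimizer. Recall that $Z\in\partial\|M\|_*$ exactly when $\|Z\|\le1$ and $\langle Z,M\rangle=\|M\|_*$. For self-adjoint operators, $Z$ then equals $\operatorname{sgn}M$ on the range of $M$.

**Step 1: admissible weight decay.** Let $H_*$ minimize
$$\tfrac12\mathbb E[\mathsf W(H-\beta\mathsf G)^2]+\tau\|H\|_*$$
over kernels $H(a,a')$. Its residual $R_*=\mathsf W(\beta\mathsf G-H_*)$ lies in $\tau\partial\|H_*\|_*$. Call $\tau$ *admissible* if $H_*=g_*\otimes g_*$ with $\inf g_*>0$, and $R_*$ has norm less than $\tau$ on $g_*^\perp$. This condition does not involve $d$.

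We have $H_*=0$ exactly when $\tau\ge\tau_1:=\|\beta\mathsf W\mathsf G\|$. As $\tau\uparrow\tau_1$, strong convexity gives $H_*\to0$ and $R_*\to\beta\mathsf W\mathsf G$. The limit is a positive kernel, so its top eigenvalue is simple and strictly dominant. For $\tau$ slightly below $\tau_1$, the gap condition therefore holds, and $H_*=g_*\otimes g_*$ with $g_*/\|g_*\|$ close to a fixed positive function.

The equation $R_*g_*=\tau g_*$ reads
$$g_*(a)\Big(\tau+\int\mathsf W(a,\cdot)\,g_*^2\,d\nu\Big)=\beta\int\mathsf W(a,\cdot)\mathsf G(a,\cdot)\,g_*\,d\nu.$$
Since $c\le\mathsf W\mathsf G\le C$, it gives $\inf g_*>0$. So some interval $(\tau_0,\tau_1)$ is admissible.

If instead $\tau\in(0,\beta)$ is fixed and $\rho\to\infty$, then $\mathsf W,\mathsf G\to1$ uniformly. Hence $H_*$ and $R_*$ tend to the constant kernels $\beta-\tau$ and $\tau$, and the same argument applies.

**Step 2: only degrees zero and one occur.** First minimize $\mathcal J$ over kernels $M=M_0(a,a')+H(a,a')S$ and biases depending only on $a$. By uniqueness, $M_0$ and $H$ are symmetric and $\tilde b=b$. By (F1), $\|M\|_*=\|M_0\|_*+\|H\|_*$. Put
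$$\Delta_0=M_0+b(a)+b(a')-\mathsf F,\qquad\Delta_1=H-\beta\mathsf G.$$
The choice $M=\mathsf F$ with zero biases has $\mathcal J=O(1/d)$. Hence $\|\Delta_0\|_2=O(d^{-1/2})$, $\|\Delta_1\|_2=O(1)$ and $\|M_0\|_*=O(1)$.

The residual is
$$R=W(\lambda)\big(F(\lambda)-M-b(a)-b(a')\big)=-W(\lambda)\big(\Delta_0+\Delta_1S+O(S^2)\big).$$
Expanding $W(\lambda)$ in $S$ shows that $R$ is within $O_2(1/d)$ of a kernel affine in $S$, and that
$$R_0=-\mathsf W\Delta_0+O_2(1/d),\qquad dR_1=-\mathsf W\Delta_1+O_2(d^{-1/2}).\tag{8}$$
Optimality in the restricted problem gives
$$dR_0\in\tau\partial\|M_0\|_*,\qquad dR_1\in\tau\partial\|H\|_*,\qquad dR_01=\tau b.$$
By (F1), $\|R_j\|<\tau/d$ for $j\ge2$. Together these are the optimality conditions of the full problem. So the restricted minimizer is the global one.

**Step 3: degree zero.** We use the usual argument for nuclear-norm oracle inequalities (Koltchinskii et al., 2011). By Theorem 2.2, some $\mathsf F^\circ$ of rank $O(D^*)$ satisfies $\mathsf F^\circ=\mathsf F+O_2(1/d)$. Put $M^\circ=\mathsf F^\circ-b(a)-b(a')$. Then
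$$\langle R_0,M^\circ-M_0\rangle\le\frac\tau d\big(\|M^\circ\|_*-\|M_0\|_*\big)\le\frac\tau d\sqrt{\operatorname{rank}M^\circ}\,\|M^\circ-M_0\|_2.$$
Insert $M^\circ-M_0=-\Delta_0+O_2(1/d)$ and (8). Since $\mathsf W\ge c$, both $\|\Delta_0\|_2$ and $\|R_0\|_2$ are $O(\sqrt{D^*}/d)$. Consequently
$$\operatorname{rank}M_0\le(d\|R_0\|_2/\tau)^2=O(D^*).$$
This gives property 1.

**Step 4: degree one.** Monotonicity of the subdifferential gives $\langle dR_1-R_*,H-H_*\rangle\ge0$. With (8), it follows that $H-H_*$ and $dR_1-R_*$ are $O_2(d^{-1/2})$.

By admissibility, $H\ne0$, and $dR_1$ has only one eigenvalue of modulus $\tau$, which is positive. So $H=g\otimes g$ with $\|g-g_*\|=O(d^{-1/2})$. Chebyshev's inequality gives $\nu(g<c)\le C/d$. The operator $M$ has rank $d+k\le d'$, and $|M|$ has kernel $\psi(\omega)^\top\psi(\omega')$.

Factor $M$ with word vector $\psi$ and context vector $J\psi$, where $J$ is orthogonal. With the context parameters fixed, $(\psi(\omega),b(\omega))$ solves a ridge regression. Its coefficients are real analytic in $a$, because $W$ and $WF$ are entire and $O(\log(2+|\lambda|))$ for $|\arg\lambda|\le\pi/4$. So $g$ is real analytic, and hence nonzero almost everywhere. This gives property 2. Take $\Pi_0=I$.

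**Step 5: finite vocabularies.** Evaluate the empirical objective at the population minimizer. By (F2), the minimum value has limit superior at most $\min\mathcal J+J_0$, where
$$J_0=\tfrac12\mathbb E[w(X)(\log X-F(\lambda))^2].$$
The penalty then makes the empirical laws of $(\omega_i,v_i,\tilde v_i,b_i,\tilde b_i)$ tight. Pass to a weak limit.

Split the loss according to the value $l$ of $X_{ij}$. Each part is $1_{X_{ij}=l}$ times a nonnegative continuous function of the two words' parameters. A continuous compactly supported minorant of this function is a uniform limit of finite sums of products of bounded functions. For such a minorant, (F3) lets us replace the indicator by its conditional probability.

By monotone convergence, the limit inferior of the loss is at least the population loss of the limiting law, including $J_0$. The same holds for each penalty term.

Now replace the limiting parameters by their conditional means given $\omega$. By Jensen's inequality and independence of the two words, the loss does not increase. The penalty strictly decreases unless the parameters were already functions of $\omega$. For such functions, put $M=v\tilde v^*$ and let $Z$ be its polar factor. Then
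$$\|M\|_*=\langle Z\tilde v,v\rangle\le\tfrac12\big(\|v\|_2^2+\|\tilde v\|_2^2\big).$$

Comparison with the upper bound forces equality throughout. So the limiting parameters are functions of $\omega$, their second moments converge, and $M$ is the population minimizer. Equality also gives $v=Z\tilde v$, whence $vv^*=MZ^*=|M|$. Thus $v$ is an isometric image of $\psi$. ∎
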